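\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\Inf}{\mathit{Inf}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\PG}{P_{\mathrm{G}}}
\newcommand{\PB}{P_{\mathrm{B}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Tight Lower Bound\\ for Streett Complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Zhang proved that complementing a Streett automaton with $n$ states and $k$ pairs requires, in the worst case, $2^{\Omega(n\lg n+nk\lg k)}$ states for $k=O(n)$ and $2^{\Omega(n^{2}\lg n)}$ states for $k=\omega(n)$, when the complement is union-closed (for instance, a B\"uchi or Streett automaton). We give a short, self-contained proof of this theorem. Each of our fooling words simply lists the comparisons of a linear order, three letters per comparison. Repeating one list gives a rejected word. Mixing two lists gives an accepted word, because two different orders disagree on some comparison.
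\end{abstract}

\section{Introduction}
\label{sec:introduction}

To complement an automaton is to build one for the words that it rejects. For automata on infinite words, this operation underlies decision procedures in logic and the testing of language inclusion in verification. Its cost depends on the acceptance condition. This paper concerns the Streett condition, which consists of $k$ requirements of the form ``a request that is made infinitely often is granted infinitely often''. The cost of Streett complementation is known up to a constant factor in the exponent. Our purpose is to show that the lower bound has a very simple reason.

\paragraph{Related Work.}
Michel~\cite{Mic88} proved a $2^{\Omega(n\lg n)}$ lower bound for B\"uchi complementation, and L\"oding~\cite{Lod99} extended the argument to other acceptance conditions. Yan~\cite{Yan08} obtained $2^{\Omega(n\lg nk)}$ for generalized B\"uchi automata, and thus for Streett automata. Cai and Zhang settled the problem with the lower bound stated in the abstract~\cite{CZ11a} and a matching construction~\cite{CZ11b}. Tian, Wang and Duan~\cite{TWD20} later studied the cost of translating Streett automata into deterministic ones. To our knowledge, \cite{CZ11a} contains the only earlier proof of the tight lower bound for complementation.

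\paragraph{Fooling Set.}
Like the proofs in~\cite{Mic88,Lod99,CZ11a}, ours follows Michel's scheme. One looks for many finite words such that the source automaton rejects $w^{\omega}$ for each of them, but accepts any infinite alternation of two of them. A union-closed complement then needs a separate state for each word. All the difficulty lies in finding the words.

\paragraph{Ranking.}
Cai and Zhang index their words by \emph{$Q$-rankings}. Such a ranking consists of a numeric ranking of $m$ states and, for each of these states, a permutation of $\ell$ indices. They specify the word of a ranking by four conditions on its run graph, one of which prescribes exactly $\ell$ paths from each of the $m$ states to itself. An existence theorem realizes these conditions through two constructions, one for each part of the ranking, using an auxiliary bypass track. Acceptance of the mixed words is also proved separately for the two parts.

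\paragraph{Our Results.}
We reprove the lower bound of~\cite{CZ11a} for the same range of $n$ and $k$ and the same class of complements (Theorem~\ref{thm:lower-bound}). Two changes shorten the proof.

First, we read a ranking as a single linear order on pairs (state, index). The comparison $(q,a)\prec(q',c)$ becomes a three-letter \emph{detour}, which lets a run leave $q$, request $a$, grant $c$ and arrive at $q'$. The word of an order lists all its detours, in any sequence. Second, a run may skip any detour, and one additional Streett pair forbids skipping forever. As a result, detours do not interfere with each other, and no existence theorem or bypass track is needed. The case distinction also disappears: any two orders have an inversion, and the two opposite detours of an inversion grant each other's requests.

Several ingredients are borrowed. From~\cite{CZ11a} we keep the three groups of states, the singleton pairs, the rankings themselves, and the idea of letting a run stabilize and then examining its least request. States that loop on every letter go back to Michel's automaton, and Lemma~\ref{lem:separation} is the standard last step of his scheme. Encoding a comparison of two indices by the two sides of the corresponding pairs also appears in the work of Casares et al.\ on Rabin games~\cite[Section~4]{CPPST23}. What is new here is the fooling set, and the single inversion argument that it permits. No result from these papers is assumed.

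\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} fixes terminology, and Section~\ref{sec:lower-bound} contains the entire proof. Section~\ref{sec:conclusion} records some consequences. The appendix, which the main proof does not use, reduces the alphabet to two letters.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Automata and Runs.}
An automaton $\calA$ has a finite alphabet, a finite set of states, a set of initial states, a set of transitions labeled by letters, and an acceptance condition. A \emph{run} over an infinite word is an infinite path that starts in an initial state and reads that word. The set of states occurring infinitely often in a run $\varrho$ is denoted $\Inf(\varrho)$. The language $\scrL(\calA)$ consists of the words that have an accepting run. An automaton \emph{complements} $\calA$ if it accepts precisely the infinite words outside $\scrL(\calA)$.

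\paragraph{Acceptance Conditions and Automata Types.}
A run $\varrho$ satisfies a \emph{Streett pair} $\langle G,B\rangle$ of sets of states if
\[
\Inf(\varrho)\cap G\neq\emptyset \quad\Longrightarrow\quad \Inf(\varrho)\cap B\neq\emptyset .
\]
Streett and Rabin automata are both given by lists of such pairs. A run of a \emph{Streett} automaton is accepting if it satisfies all the pairs. A run of a \emph{Rabin} automaton is accepting if it violates at least one.

As in~\cite{CZ11a}, an automaton is \emph{union-closed} if a run $\varrho''$ is accepting whenever $\Inf(\varrho'')=\Inf(\varrho)\cup\Inf(\varrho')$ for accepting runs $\varrho$ and $\varrho'$. Streett automata have this property. Hence so do B\"uchi, generalized B\"uchi and parity automata, which are special cases.

\section{Lower Bound}
\label{sec:lower-bound}

Fix $m\ge2$ and $\ell\ge1$, and let $I=\{1,\ldots,\ell\}$. We define a Streett automaton $\calS$ and a family of $m!\,(\ell!)^{m}$ words. Lemmas~\ref{lem:reject} and~\ref{lem:accept} show that these words form a fooling set, and Lemma~\ref{lem:separation} turns this into a bound on states.

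\begin{definition}[The Automaton $\calS$]
\label{def:automaton}
The states of $\calS$ form three disjoint sets
\[
Q=\{q_{0},\ldots,q_{m-1}\},\qquad \PG=\{g_{1},\ldots,g_{\ell}\},\qquad \PB=\{b_{1},\ldots,b_{\ell}\},
\]
and those in $Q$ are initial. The alphabet is $(Q\times\PG)\cup(\PG\times\PB)\cup(\PB\times Q)$. The transitions on a letter $[s,s']$ are $s\to s'$ and the loops $q\to q$ for all $q\in Q$. The Streett pairs are
\[
\langle\{g_{a}\},\{b_{a}\}\rangle \quad (a\in I)
\qquad\text{and}\qquad
\langle Q,\PG\rangle .
\]
\end{definition}

\begin{definition}[Row Order]
\label{def:order}
We call the elements of $Q\times I$ \emph{cells} and the sets $\{q\}\times I$ \emph{rows}. A \emph{row order} is a strict linear order on the cells in which the cells of each row are consecutive.
\end{definition}

A row order is chosen by ordering the rows and then ordering the cells within each row. So there are $m!\,(\ell!)^{m}$ row orders.

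\begin{definition}[Detours and Words]
\label{def:word}
The \emph{detour} from a cell $x=(q,a)$ to a cell $y=(q',c)$ is the three-letter word
\[
d(x,y)=[q,g_{a}]\,[g_{a},b_{c}]\,[b_{c},q'] .
\]
For a row order $\prec$, let $w_{\prec}$ be the concatenation, in any fixed sequence, of all $d(x,y)$ with $x\prec y$. This word is nonempty since $m\ge2$.
\end{definition}

A path that reads $d(x,y)$ from a state $p\in Q$ can leave $Q$ only on the first letter, and its moves are then forced. So it has exactly the following options:
\begin{itemize}
\item it may \emph{skip} the detour, staying in $p$;
\item if $p=q$, it may \emph{take} the detour, moving along $q\to g_{a}\to b_{c}\to q'$.
\end{itemize}
In particular, a run over a concatenation of detours is in $Q$ at the end of each of them.

\begin{example}
Let $m=\ell=2$ and $(q_{0},1)\prec(q_{0},2)\prec(q_{1},1)\prec(q_{1},2)$. Over $w_{\prec}^{\omega}$, a run can take $q_{1}\to g_{1}\to b_{2}\to q_{1}$ again and again, but it then never visits $b_{1}$. The order that exchanges the last two cells offers $q_{1}\to g_{2}\to b_{1}\to q_{1}$. When the two words alternate, a run that takes both detours in turn is accepting.
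\end{example}

\begin{lemma}
\label{lem:reject}
For every row order $\prec$, the automaton $\calS$ rejects $w_{\prec}^{\omega}$.
\end{lemma}

\begin{proof}
Suppose that $\varrho$ is an accepting run. The pair $\langle Q,\PG\rangle$ forces it to take infinitely many detours. Each detour in $w_{\prec}$ leads from a row to the same row or a later one. Hence, from some point on, all detours taken by $\varrho$ lie within a single row $\{q\}\times I$.

Among the indices $a$ with $g_{a}\in\Inf(\varrho)$, choose the one for which $(q,a)$ is $\prec$-least. Since $\varrho$ is accepting, $b_{a}\in\Inf(\varrho)$. So for some $a'$, the run takes $d((q,a'),(q,a))$ infinitely often. But then $g_{a'}\in\Inf(\varrho)$ and $(q,a')\prec(q,a)$, contrary to the choice of $a$.
\end{proof}

\begin{lemma}
\label{lem:accept}
Let $\prec$ and $\prec'$ be different row orders. Then $\calS$ accepts every concatenation of copies of $w_{\prec}$ and $w_{\prec'}$ that uses both infinitely often.
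\end{lemma}

\begin{proof}
There are cells $x=(q,a)$ and $y=(q',c)$ with $x\prec y$ and $y\prec' x$. Thus both $d(x,y)$ and $d(y,x)$ occur infinitely often. Start in $q$, take the next $d(x,y)$, then the next $d(y,x)$, and so on alternately, skipping all other detours. The states of $\PG\cup\PB$ that this run visits infinitely often are exactly $g_{a},b_{c},g_{c},b_{a}$. So it satisfies every pair.
\end{proof}

The remaining lemma is Michel's splicing argument~\cite{Mic88,Lod99}, in the form used in~\cite{CZ11a}.

\begin{lemma}
\label{lem:separation}
Every union-closed automaton $\calC$ that complements $\calS$ has at least $m!\,(\ell!)^{m}$ states.
\end{lemma}

\begin{proof}
For each row order $\prec$, Lemma~\ref{lem:reject} gives an accepting run $\varrho_{\prec}$ of $\calC$ over $w_{\prec}^{\omega}$. Choose a state $s_{\prec}$ that this run reaches at the end of infinitely many copies of $w_{\prec}$. Cut the run at two such positions. Take the first so late that only states of $\Inf(\varrho_{\prec})$ occur from there on, and the second so late that all of them occur in between. This yields a path from an initial state to $s_{\prec}$ that reads some $u_{\prec}\in w_{\prec}^{+}$, and a loop at $s_{\prec}$ that reads some $v_{\prec}\in w_{\prec}^{+}$ and visits exactly $\Inf(\varrho_{\prec})$.

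Suppose that $s_{\prec}=s_{\prec'}$ for two different row orders. Following the first path and then alternating the two loops gives a run $\varrho$ over $u_{\prec}(v_{\prec}v_{\prec'})^{\omega}$ with $\Inf(\varrho)=\Inf(\varrho_{\prec})\cup\Inf(\varrho_{\prec'})$. Since $\calC$ is union-closed, it accepts this word. By Lemma~\ref{lem:accept}, so does $\calS$, which is a contradiction. Hence the states $s_{\prec}$ are pairwise distinct.
\end{proof}

\begin{theorem}[Cai and Zhang~\cite{CZ11a}]
\label{thm:lower-bound}
Let $n\ge6$, $k\ge1$ and $\mu=\min(n,k)$. There is a Streett automaton with $n$ states and $k$ pairs such that every union-closed automaton complementing it has
\[
2^{\Omega(n\lg n+n\mu\lg\mu)}
\]
states, where the implied constant is absolute. In particular, the bound is $2^{\Omega(n\lg n+nk\lg k)}$ for $k=O(n)$ and $2^{\Omega(n^{2}\lg n)}$ for $k=\omega(n)$.
\end{theorem}

\begin{proof}
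Let $m=\lfloor n/3\rfloor$. If $k\ge2$, let $\ell=\min(m,k-1)$. If $k=1$, let $\ell=1$ and delete the pair $\langle\{g_{1}\},\{b_{1}\}\rangle$, which every run satisfies because $b_{1}$ is then the only successor of $g_{1}$. In both cases $\calS$ has at most $n$ states and at most $k$ pairs. Adding unreachable states and pairs with $G=\emptyset$ makes these numbers exact without changing the language.

By Lemma~\ref{lem:separation} and the inequality $t!\ge t^{t/2}$, a union-closed complement has at least $2^{(m\lg m+m\ell\lg\ell)/2}$ states. Here $m\ge\max(2,n/4)$ and $\ell\ge\mu/4$. So $m\lg m=\Omega(n\lg n)$, and $m\ell\lg\ell=\Omega(n\mu\lg\mu)$ when $\mu\ge16$. When $\mu<16$, the term $n\mu\lg\mu$ is $O(n)$ and is absorbed by $n\lg n$. Finally, $\mu=\Theta(k)$ for $k=O(n)$, and $\mu=n$ for large $n$ when $k=\omega(n)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

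Our fooling set has the same size, $m!\,(\ell!)^{m}$, as that of~\cite{CZ11a}. For given $m$ and $\ell$, our automaton has one state fewer and one pair more, which affects only the constant in Theorem~\ref{thm:lower-bound}. Its alphabet has $2m\ell+\ell^{2}$ letters, whereas the full automaton of~\cite{CZ11a} has a letter for every binary relation on its states.

The consequences for Rabin automata noted in~\cite{CZ11a} follow as well. A complete deterministic Rabin automaton for $\scrL(\calS)$, read as a Streett automaton, complements $\calS$. It therefore has at least $m!\,(\ell!)^{m}$ states. Next, suppose that a nondeterministic Rabin automaton with $n'$ states and $k'$ pairs complements $\calS$. In the proof of Lemma~\ref{lem:separation}, record along with $s_{\prec}$ a pair that $\varrho_{\prec}$ violates. If two runs violate the same pair, then so does the spliced run. The records are thus distinct, and $n'k'\ge m!\,(\ell!)^{m}$.

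\appendix
\section{A Binary Alphabet}
\label{sec:binary}

Theorem~\ref{thm:lower-bound} also holds over the alphabet $\{0,1\}$, for $n\ge10$. Following the alphabet substitutions of Yan~\cite{Yan08}, we let one letter rotate the states of $Q$.

Add states $s_{a}$ and $t_{a}$ for $a\in I$, keep the initial states and the pairs, and replace the transitions by the following ones:
\begin{align*}
\text{on $0$:}\quad & q_{i}\to q_{(i+1)\bmod m},\quad g_{a}\to t_{1},\quad b_{a}\to b_{a},\\
& s_{a}\to s_{a+1}\ \text{ and }\ t_{a}\to t_{a+1}\ \text{ for } a<\ell;\\
\text{on $1$:}\quad & q_{i}\to q_{i},\quad q_{0}\to s_{1},\quad s_{a}\to g_{a},\quad t_{a}\to b_{a},\quad b_{a}\to q_{0}.
\end{align*}
Redefine the detour from $(q_{i},a)$ to $(q_{j},c)$ as
\[
0^{m-i}\;1\;0^{a-1}\;1\;0^{c}\;1\;0^{r}\;1\;0^{m\ell+j},
\]
where $r>\ell$ is chosen so that the total number of zeros is a multiple of $m$.

Consider a path that reads this word from a state of $Q$. If it stays in $Q$, it ends where it began. If it leaves $Q$ on the first $1$, then it began in $q_{i}$. It is then forced through $g_{a}$ and $b_{c}$, visits no other state of $\PG\cup\PB$, and ends in $q_{j}$. It cannot first leave $Q$ on a later $1$. If it did, it would have to read one of the last two blocks of zeros starting from $s_{1}$ or from a state of $\PG$. Both blocks are longer than $\ell$, and no path from these states reads more than $\ell$ consecutive zeros.

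So skipping and taking a detour are again the only options, and they have the same endpoints and visit the same states of $\PG\cup\PB$ as before. This is all that Lemmas~\ref{lem:reject}--\ref{lem:separation} use. When $\ell=1$, a visit to $g_{1}$ is still always followed by a visit to $b_{1}$. The automaton now has $m+4\ell$ states, so the proof of Theorem~\ref{thm:lower-bound} applies with $m=\lfloor n/5\rfloor$ and different constants.

\end{document}
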